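# Bridge Separation: A Sound and Complete Criterion for the Propagation of Cancelled Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

When a distribution is unfaithful to its causal DAG, one unexpected independence can force others. Lee and Kocaoglu proposed a path criterion, UF-separation, to find them. We show that it is not sound, and we give a sound and complete replacement called bridge separation. It applies to a cancellation between arbitrary sets of variables. It decides every consequence with the same conditioning set, and every consequence whatsoever of a marginal cancellation. The proof shows that the semigraphoid axioms remain complete in these cases. Although d-separation takes linear time, adding one marginal independence to a DAG makes implication PSPACE-complete. For strictly positive distributions, a marginal cancellation can force more independences, and we characterize these by a polynomial-time criterion.

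## 1 INTRODUCTION

Constraint-based causal discovery reads graph structure from conditional independences. Without faithfulness, some independences come from cancelled paths and mislead the search. The conservative PC algorithm withholds judgment on the affected triples [Ramsey et al., 2006]. The RCPC algorithm of Lee and Kocaoglu [2024] tries to recover more: after identifying an independence as a cancellation, it sets aside that statement and the ones it brings about. This requires knowing what a cancellation brings about.

Let $G$ be a DAG on $V$. Let $X,Y,Z$ be disjoint subsets of $V$, and likewise $U,T,W$. The *cancellation* $X\perp Y\mid Z$ *forces* $U\perp T\mid W$ if every distribution that is Markov to $G$ and satisfies the first statement also satisfies the second. State spaces are finite but otherwise arbitrary. We characterize forcing whenever

$$W\cap \mathrm{An}(Z)=Z, \tag{1}$$

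where $\mathrm{An}(Z)$ consists of $Z$ and its ancestors. This covers $W=Z$, the setting of Lee and Kocaoglu's propagation theorem. It also covers every $W$ when $Z=\emptyset$.

The semigraphoid axioms are symmetry, decomposition, weak union and contraction. They are complete for a DAG alone [Geiger et al., 1990], for marginal statements alone [Geiger et al., 1991], for saturated premises [Gyssens et al., 2014], and for two premises [Studený, 1997]. General implication is undecidable [Li, 2023, Kühne and Yashfe, 2022], even from two DAGs [Li, 2024]. The closest work is that of Drton et al. [2024], who ask whether there are models of intermediate complexity. They add one pairwise independence to a Gaussian DAG model, give a sufficient algebraic test for implication, and solve special cases graphically. Our problem is nonparametric and allows sets of variables.

### 1.1 UF-SEPARATION IS NOT SOUND

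UF-separation declares $U\perp T\mid Z$ when every d-connecting path between $U$ and $T$ contains a cancelled subpath [Lee and Kocaoglu, 2024, Theorems A.1 and A.2]. In the examples below, roots are independent fair bits and sums are modulo 2.

**Example 1.** Take $u\to x\to m\to y\to t$ and $m\leftarrow l\to t$. Set $x=u$, $y=m=x+l$ and $t=y+l$. Then $x\perp y$, and the only d-connecting path from $u$ to $t$ contains the cancelled path $x\to m\to y$. Yet $t=u$. The vertex $l$ supplies a one-time pad.

Changing which paths count as connecting cannot give an exact criterion.

**Example 2.** Take $x_1\to y\to x_2$ and $y\leftarrow e\to x_3\leftarrow e'\to x_2$, with the cancellation $\{x_1,x_2,x_3\}\perp y$. The graph gives $x_1\perp x_3$ and $x_1\perp x_2\mid y$, so $x_1\perp x_2$ is forced too. However, the model $y=x_1+e$, $x_2=y+e'$, $x_3=e+e'$ satisfies the cancellation and has $x_1=x_2+x_3$. Thus forced independence between sets is not determined by pairs of their members.

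## 2 BRIDGE SEPARATION ALGORITHM

Suppose first that $Z=\emptyset$. We call $X$ and $Y$ the two *colours*, and write $\bar C$ for the colour other than $C$. The remaining vertices are *neutral* and form the set $N$. Write $\mathrm{pa}(H)$ for the set of vertices with a child in $H$; it may intersect $H$. The *districts* of $H\subseteq V$ are its connected components when only the edges inside $H$ with a neutral tail are used.

**Definition 2.1. (Bridges)** Bridges are defined inductively. A nonempty set $H$ with a single district is a *$C$-bridge* if:

1. every neutral vertex of $H$ has a child in $H$; and
2. there is a possibly empty family $\mathcal F$ of $\bar C$-bridges, called the *relays*, such that every $\bar C$-vertex of $H^+=H\cup\bigcup\mathcal F$ has a child in $H^+$.

The bridge is *simple* if $\mathcal F$ can be empty. It is *available in* a set $B$ if $H\cap C\subseteq B$. Its *boundary* is $\partial H=(H\cup \mathrm{pa}(H))\cap C$.

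Informally, a $C$-bridge can link its boundary vertices while showing only padded values to $\bar C$. Its relays carry those padded values, and must in turn hide them from $C$.

Let $Q=U\cup T\cup W$. Starting from $B=D=V$, apply the following rules in any order until neither applies.

**R1:** If a district $K$ of $D$ contains no neutral vertex of $Q$, remove $K$ from $D$ and $K\cap N$ from $B$.

**R2:** Remove $v\in B\setminus Q$ from $B$ and $D$ if it has no child in $D$ and, in case it is coloured, no child in a bridge of its own colour available in $B$.

The *final graph* is the undirected graph on $B$ in which the following sets are made cliques:

- $\{v\}\cup \mathrm{pa}(v)$, for each $v\in D$;
- $\partial H$, for each available bridge $H$ disjoint from $D$.

We say that $U$ and $T$ are *bridge-separated* by $W$ if $W$ separates them in the final graph.

For nonempty $Z$, we apply this test, with $W\setminus Z$ in place of $W$, to the following DAG $G_Z$ on $V\setminus Z$. Let $A=\mathrm{An}(Z)\setminus Z$, and let $M$ be the moral graph of $G[\mathrm{An}(Z)]$ with $Z$ deleted. For $b\in A$, let $\Gamma(b)$ be the component of $b$ in the subgraph of $M$ induced by the neutral vertices and the vertices of $b$'s colour, if it has one. Order $A$ with the coloured vertices first, and put $b\to a$ when $b$ precedes $a$ and $a\in\Gamma(b)$. Vertices outside $\mathrm{An}(Z)$ keep their parents outside $Z$.

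**Example 3.** Take $x_1\to y_1\to y_2\to x_2$ and $y_1\leftarrow l\to x_2$. Does $\{x_1,x_2\}\perp\{y_1,y_2\}$ force $x_1\perp x_2$? Rule R1 empties $D$. The set $\{y_1,l,x_2\}$ is an $X$-bridge with relay $\{y_2\}$ and boundary $\{x_1,x_2\}$, so the answer is no. A witness is $y_1=y_2=x_1+l$, $x_2=y_2+l$.

**Theorem 2.1. (Soundness and completeness)** Under (1), the following are equivalent.

- (a) $X\perp Y\mid Z$ forces $U\perp T\mid W$.
- (b) $U$ and $T$ are bridge-separated by $W$.
- (c) $U\perp T\mid W$ follows by the semigraphoid axioms from $X\perp Y\mid Z$ and the d-separations of $G$.
- (d) For some finite $\lambda$, every distribution Markov to $G$ satisfies the mutual information inequality $I(U;T\mid W)\le\lambda\, I(X;Y\mid Z)$.

When these fail, there is a counterexample with linear mechanisms over $\mathbb F_2$. It can be chosen adjacency-faithful if no edge joins $X$ to $Y$.

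In particular, the verdict does not depend on the order of the rules. By (c), forced statements also hold for continuous variables. By (d), they hold approximately when the cancellation does, in the sense studied by Kenig [2023].

**Theorem 2.2. (Complexity)** Deciding forcing under (1) is PSPACE-complete. Hardness holds with $Z=W=\emptyset$ and $|U|=|T|=1$, and also when distributions are required to be adjacency-faithful. The problem can be solved in time $2^{\min(|X|,|Y|)}|V|^{O(1)}$.

Unless NP = PSPACE, then, no exact criterion can rest on an efficiently checkable witness of polynomial size, such as a path or a subgraph.

**Theorem 2.3. (Positive distributions)** Suppose that $\mathrm{An}(Z)=Z\subseteq W$, as holds when $Z=\emptyset$. The cancellation forces $U\perp T\mid W$ among strictly positive distributions if and only if $U$ and $T$ are bridge-separated by $W$ when only simple bridges are used. This can be decided in polynomial time.

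In Example 3, positivity therefore forces $x_1\perp x_2$. Such additional consequences are fragile, because strictly positive Markov distributions approximate the counterexample of Theorem 2.1 arbitrarily well.

## 3 CONCLUSION

Bridge separation settles how a cancellation propagates under a fixed conditioning set, and it gives all consequences of a marginal cancellation. The semigraphoid axioms suffice to derive these consequences, but deciding them is PSPACE-complete. We have not treated targets outside (1), several simultaneous cancellations, or positivity when $Z$ has ancestors outside itself.

# Supplementary Material

## A PROPERTIES OF BRIDGES

Assume $Z=\emptyset$ unless stated otherwise. Fix a topological order, and write $S_{<v}$ and $S_{\le v}$ for initial segments of a set $S$. In an independence statement, vertices of the conditioning set are understood to be removed from the other two sets.

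**Lemma A.1.** Let $H$ be a $C$-bridge.

- (a) Every vertex of $H^+$ lies in $\mathrm{An}(H\cap C)$. In particular, the last vertex of $H^+$ lies in $H\cap C$.
- (b) If $H'$ is a $C$-bridge meeting $H$, then $H\cup H'$ is a $C$-bridge. It is simple if both are.

*Proof.* (a) Use induction on the definition. Each vertex of $H^+\setminus(H\cap C)$ has a proper descendant in $H^+$. For neutral vertices of $H$ and for $\bar C$-vertices, this is in the definition. For the other vertices of a relay, it is the induction hypothesis. Following descendants must end in $H\cap C$.

(b) Take the union of the relay families. □

**Definition A.1. (Admissible sets)** A set $R\subseteq C$ is *admissible* if it can be obtained from $C$ by repeatedly deleting a vertex that has no child in a $C$-bridge available in the current set.

**Lemma A.2.** Let $R\subseteq C$ be admissible.

- (a) If $S\subseteq C$, and every vertex of $S\setminus R$ has a child in a $C$-bridge available in $S$, then $S\subseteq R$.
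- (b) Every $C$-bridge available in $R$ has its boundary in $R$.
- (c) Initial segments of $R$ are admissible.

*Proof.* (a) Otherwise, consider the first vertex of $S$ deleted on the way to $R$. At that time it had a child in an available $C$-bridge, a contradiction.

(b) Apply (a) to $R\cup\partial H$.

(c) By Lemma A.1(a), the last vertex of the current set can always be deleted. □

Let $R\subseteq C$ be admissible and $c\in R$. The singleton $\{c\}$ is a simple bridge. By Lemma A.1(b), there is therefore a largest $C$-bridge $H$ that contains $c$ and is available in $R_{\le c}$. Define

$$m_R(c)=\partial H\setminus\{c\}\subseteq R_{<c}.$$

## B PROOF OF THEOREM 2.1

We use the following standard result [Verma and Pearl, 1988, Lauritzen et al., 1990]. Suppose that a semigraphoid makes each vertex of a DAG independent of its predecessors in a topological order, given its parents. Then it contains every separation statement of the moral graph of every ancestral set. We refer to this as *moral separation*.

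### B.1 Soundness for $Z=\emptyset$

Let $\perp$ be any semigraphoid containing $X\perp Y$ and the d-separations of $G$. The key statement is

$$c\perp R_{<c}\mid m_R(c)\qquad\text{for every admissible }R\ni c. \tag{2}$$

Call a pair $D\subseteq B$ *valid* if:

- (S1) $\mathrm{pa}(D)\subseteq B$ and $B\cap N\subseteq D$;
- (S2) $B\cap X$ and $B\cap Y$ are admissible;
- (S3) every bridge available in $B$ is contained in $D$ or disjoint from $D$;
- (S4) every $c\in B\setminus D$, of colour $C$, satisfies $c\perp B_{<c}\mid B_{<c}\cap C$.

For a valid pair, let $G(B,D)$ be the DAG on $B$ in which vertices of $D$ keep their parents, and each $c\in B\setminus D$ of colour $C$ has parents $B_{<c}\cap C$. Moral separation applies to this DAG.

**Lemma B.1.** Suppose that $(B,D)$ is valid and that (2) holds for every $c\in B\setminus D$. Then an application of R1 or R2, for any $Q$, gives a valid pair.

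*Proof.* **Rule R1.** Let $K$ be the district. A neutral parent of a vertex in $D$ belongs to that vertex's district, so (S1) persists. Property (S2) is unchanged. A bridge inside $D$ lies in one district, so (S3) persists. The old statements (S4) persist by decomposition.

Now let $c\in K$ have colour $C$. In the moral graph of $G(B,D)[B_{\le c}]$, all outside neighbours of $\{c\}\cup(K_{<c}\cap N)$ are coloured. Hence

$$c\perp (B_{<c}\cap N)\setminus K\mid B_{<c}\setminus N.$$

The cancellation gives $c\perp B_{<c}\cap\bar C\mid B_{<c}\cap C$. Contraction yields (S4) for $c$.

**Rule R2.** Let $v$ be the deleted vertex. Properties (S1) and (S2) are immediate. For (S3), it suffices to show that a bridge $H\subseteq D$ available in $B\setminus\{v\}$ cannot contain $v$. Suppose it does. Then $v$ does not have the colour of $H$, by availability. It is not neutral, since it would have a child in $H\subseteq D$. So $v$ has the colour $C$ of the relays of $H$.

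Each vertex of $S=H^+\cap C$ has a child in a relay, or has a child in $H$ and so belongs to $B$ by (S1). Lemma A.2(a) gives $S\subseteq B$. All relays are therefore available in $B$. Thus $v$ has a child in $D$ or in an available $C$-bridge, contrary to R2.

Property (S4) follows by decomposition except when $v<c$ and both have the same colour $C$. There are two cases.

- If $v\notin D$, all neighbours of $v$ and $c$ in the moral graph of $G(B,D)[B_{\le c}]$ have colour $C$. Hence $(B_{<c}\cap C)\setminus\{v\}$ separates $c$ from $B_{<c}\setminus C$, as required.
- If $v\in D$, then (2) and (S4) give $c\perp B_{<c}\mid m_{B\cap C}(c)$. The bridge defining this conditioning set contains $c\notin D$, so by (S3) it does not contain $v$. By R2 it contains no child of $v$. Hence $v\notin m_{B\cap C}(c)$. Decomposition and weak union give the new (S4). □

**Lemma B.2.** Statement (2) holds for every coloured vertex $c$.

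*Proof.* Use induction along the order. Let $c$ have colour $C$. By Lemma A.2(c), we may assume that $c$ is last in $R$.

The pair $B=D=V_{\le c}$ is valid by Lemmas A.1(a) and A.2(c). Apply the rules with $Q=R$ for as long as possible, but never apply R1 to the district containing $c$. Every vertex of $B\setminus D$ precedes $c$, so the induction hypothesis and Lemma B.1 preserve validity.

At the end, $D$ is a single district containing $c$. Each of its neutral vertices has a child in $D$. Each $\bar C$-vertex of $B$ has a child in $D$ or in an available $\bar C$-bridge. Hence $D$ is a $C$-bridge, with all available $\bar C$-bridges as its relays.

Consequently, every vertex of $(B\cap C)\setminus R$ has a child in a $C$-bridge available in $B$. Lemma A.2(a) gives $B\cap C=R$. In particular, $P=\partial D\setminus\{c\}$ is contained in $m_R(c)$.

In the moral graph of $G(B,D)$, the outside neighbours of $\{c\}\cup(D\cap N)$ lie in $P\cup(B\cap\bar C)$. Therefore

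$$c\perp R_{<c}\mid P\cup(B\cap\bar C).$$

The cancellation gives $c\perp B\cap\bar C\mid P$. Contraction and decomposition give $c\perp R_{<c}\mid P$, and weak union gives (2). □

It follows that the algorithm ends in a valid pair, with $Q\subseteq B$. By (2) and (S4), moral separation still applies if we reduce the parents of each $c\in B\setminus D$ in $G(B,D)$ to $m_{B\cap C}(c)$. The family of $c$ is then the boundary of an available bridge, which is disjoint from $D$ by (S3). The resulting moral graph is thus a subgraph of the final graph. This proves (b) ⇒ (c).

### B.2 Completeness for $Z=\emptyset$

Suppose that the final graph has a path $v_0,\dots,v_k$ from $U$ to $T$ avoiding $W$. We construct a counterexample over $\mathbb F_2$.

**Blocks.** Form a finite forest whose roots are the districts of $D$ and the available bridges disjoint from $D$. Beneath each bridge place its relays, beneath those their relays, and so on. The nodes of this forest are called *blocks*. Different blocks may be equal as sets. A *cell* is a pair $(v,b)$ with $v$ in block $b$.

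For each colour $C$, partition the blocks into *$C$-pools*. The root pool consists of the districts of $D$ and the root $C$-bridges. Each other pool consists of a block that is a $\bar C$-bridge, together with its relays.

**Bits.** The variable at a vertex is the list of bits stored there. Each cell $(v,b)$ has a bit stored at $v$, called its *carry*. The cell's *equation* says that its carry is the sum of the bits fed to the cell. Bits are fed as follows.

1. *Pads.* For each block $b$ and each edge $n\to v$ inside it with $n$ neutral, store an independent fair bit at $n$. Feed it to $(n,b)$ and $(v,b)$.
2. *Neutral carries.* The carry of a neutral cell $(v,b)$ is *kept*, meaning fed nowhere, if $b$ is a root district of $D$ and $v\in Q$. Otherwise feed it to one cell of $b$ at a child of $v$.
3. *Coloured carries.* The carry of a cell $(v,b)$ of colour $C$ is kept if $b$ is in the root $C$-pool and $v\in Q$. Otherwise feed it to one cell of the same $C$-pool at a child of $v$.
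4. *Signals.* Store an independent fair bit $s_i$ at each $v_i$. For each step $v_{i-1}v_i$, choose a defining clique of the final graph that contains it. If the clique is the family of $v\in D$, feed $s_{i-1}$ and $s_i$ to the cell of $v$ in its district of $D$. If it is $\partial H$, feed each signal to a cell of the root block $H$ located at the signal's vertex or at a child of that vertex.

The cells required in 2 and 3 exist by Definition 2.1 and because R2 no longer applies. Every variable is a linear function of its parents and its own independent bits. The distribution is therefore Markov to $G$, and it is uniform on the solutions of the equations.

**The cancellation holds.** Call a linear form a *relation* if it vanishes on all solutions, that is, if it is a sum of cell equations. It suffices to show that every relation among coloured bits is the sum of a relation on $X$ and a relation on $Y$. The support of $(X,Y)$ is then a product of subspaces.

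Each pad is neutral and appears in exactly two equations. Since a block has a single district, a relation among coloured bits uses either all or none of the equations of each block. It uses no root district of $D$: as R1 no longer applies, each has a kept neutral carry, which appears in only one equation.

The relation is thus a sum of forms $r_b$, where $r_b$ sums the equations of a bridge block $b$. Let $\rho_b$ be the sum of all equations in the subtree rooted at $b$. The forms $\rho_b$ and $r_b$ span the same space, since $r_b$ is $\rho_b$ plus the forms $\rho$ of its relays.

Suppose that $b$ is a $C$-bridge. Pads and neutral carries cancel in $\rho_b$. Every pool meeting the subtree, except the $C$-pool of $b$, is a non-root pool contained in the subtree. The carries passed in those pools also cancel. Signals enter the subtree only if $b$ is a root, and they are then stored in $\partial b\subseteq C$. Hence $\rho_b$ involves only bits of colour $C$. This proves $X\perp Y$.

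**The target fails.** Summing all equations gives

$$s_0+s_k=\text{the sum of the kept carries}. \tag{3}$$

We build a solution $\omega$ in which all signals are 1 and all carries are 0. Start with all pads 0. A step through a family feeds two ones to the same cell, and they cancel. For a step through a root bridge, flip the pads along a path in that block between the two cells receiving the signals. Every cell now receives an even number of ones, so $\omega$ is a solution.

All neutral vertices of $Q$ remain in $D$, and root bridges are disjoint from $D$. Hence no flipped pad is stored in $W$. No signal is stored there either, so $\omega$ vanishes on $W$.

The zero assignment is also a solution. If $U\perp T\mid W$, some solution would agree with $\omega$ on $U$ and vanish on $T\cup W$. It would have $s_0=1$ and $s_k=0$. Its kept carries, being stored in $Q$, would all be 0. This contradicts (3), and proves (a) ⇒ (b).

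### B.3 Nonempty $Z$

**Derivations transfer from $G_Z$ to $G$.** Let $\perp$ contain the d-separations of $G$ and the cancellation. Adding $Z$ to every conditioning set defines a semigraphoid on $V\setminus Z$ that contains $X\perp Y$ and the separations of $M$. We check that it contains the ordered Markov statements of $G_Z$, with $A$ ordered first.

- For $a\in A$ of colour $C$, put $S=\Gamma(a)\cap C$. Separation in $M$ gives $S\perp(A\cap C)\setminus S\mid A\cap\bar C$. The cancellation and contraction give $S\perp(A\setminus N)\setminus S$. The parents of $a$ are the earlier members of $S$.
- For neutral $a\in A$, the set $\Gamma(a)$ is independent of the rest of $A$ given its neighbours in $M$. These neighbours and the earlier members of $\Gamma(a)$ are all parents of $a$.
- For a vertex outside $\mathrm{An}(Z)$, use its Markov statement in $G$.

In each case weak union and decomposition give the required statement. Section B.1, applied to $G_Z$, now proves (b) ⇒ (c).

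**Counterexamples transfer from $G_Z$ to $G$.** Let $p'$ be the counterexample on $G_Z$. For $a\in A$, put $S_a=\{b\in A:a\in\Gamma(b)\}$. This set contains $a$ and its parents in $G_Z$. If $a$ is coloured, all of $S_a$ has its colour. Define a linear model on $G$ as follows.

- Each $a\in A$ stores an independent vector $\xi_a$ distributed as the marginal of $p'$ on $S_a$. This marginal is uniform on a subspace.
- For each edge $aa'$ of $M$, choose a vertex of $\mathrm{An}(Z)$ whose family in $G$ contains both ends. It computes $\xi_a-\xi_{a'}$ on $S_a\cap S_{a'}$. This difference is copied along a directed path to $Z$. Vertices of $Z$ store only differences.
- Vertices outside $\mathrm{An}(Z)$ use their mechanisms from $p'$. From a parent $a\in A$ they read the $a$-coordinate of $\xi_a$.

The event $Z=0$ says that all differences vanish. Since each $\Gamma(b)$ is connected, this means that all copies of each coordinate $b$ agree. The common values are then uniform on the assignments whose restriction to every $S_a$ has positive $p'$-probability. By the factorization along $G_Z$, these assignments form the support of $p'$ on $A$. So, given $Z=0$, the coordinates have law $p'$.

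On this event, each coloured variable holds only zeros and coordinates of its own colour. Hence $X\perp Y$ given $Z=0$. Conditioning on another value of $Z$ translates the distribution, so $X\perp Y\mid Z$. By (1), variables in $W\setminus Z$ hold exactly their $p'$-values. Variables in $U$ and $T$ determine theirs. Thus $U\not\perp T\mid W$, which proves (a) ⇒ (b).

### B.4 The remaining assertions

In each semigraphoid axiom, the conditional mutual information of the conclusion is at most the sum of those of the premises. The d-separations contribute zero. So (c) ⇒ (d), and (d) ⇒ (a) is immediate.

Finally, for each edge of $G$, append a new independent fair bit to both endpoints in the counterexample. Adjacent variables are now dependent given any set of other variables. The Markov property and the failure of the target persist. So does the cancellation, if no edge joins $X$ to $Y$. □

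## C PROOF OF THEOREM 2.2

### C.1 Upper bounds

We claim that Algorithm 1 in Appendix E returns the maximal $C$-bridges available in $R$. Use induction on the last vertex $r$ of $R$.

Any such bridge $H_0$ initially lies in one candidate, by Lemma A.1(a). The same lemma puts the $\bar C$-vertices of $H_0^+$ before $r$. When that candidate is processed, none of these vertices can be the first of them deleted from $S$: each has a child in $H_0$ or in a relay still available in $S$. Step 3 therefore leaves $H_0$ inside one candidate. Conversely, at termination each candidate satisfies Definition 2.1, with the recursively returned bridges as relays. The candidates are disjoint, so the claim follows.

Maximal bridges suffice to apply R2 and, by (S3), to build the final graph. The recursion has depth at most $|V|+1$. Each call uses polynomial space and makes polynomially many direct calls. Since $G_Z$ is computable in polynomial time, the problem is in PSPACE.

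For the time bound, assume $|Y|\le|X|$ and store the answers to the at most $2^{|Y|}$ distinct calls of colour $Y$. Every call of colour $X$ comes from one of these or from the main procedure.

### C.2 Hardness

For $R\subseteq C$, let $\mathrm{cl}(R)$ be the largest $S\subseteq C$ in which every vertex outside $R$ has a child in a $C$-bridge available in $S$. It exists because such sets are closed under union. The definitions give three facts.

- The map $\mathrm{cl}$ is monotone. A vertex of $C$ lies in $\mathrm{cl}(R)$ exactly when it lies in $R$ or has a child in a $C$-bridge available in $\mathrm{cl}(R)$.
- Condition 2 of Definition 2.1 is equivalent to $H\cap\bar C\subseteq\mathrm{cl}(\mathrm{pa}(H)\cap\bar C)$.
- If $D$ is emptied by R1 first, then R2 stops at $B\cap C=\mathrm{cl}(Q\cap C)$.

We reduce from the PSPACE-complete problem of evaluating $\mathsf Q_nz_n\cdots\mathsf Q_1z_1\,\varphi$, where the $\mathsf Q_k$ are quantifiers and $\varphi$ is in conjunctive normal form [Stockmeyer and Meyer, 1973]. Let $\Lambda$ consist of all literals and an extra symbol $\top$. For $\top\in L\subseteq\Lambda$, let $f_0(L)$ say that every clause meets $L$. Let $f_k(L)$ be the disjunction or conjunction, according to $\mathsf Q_k$, of $f_{k-1}(L\cup\{z_k\})$ and $f_{k-1}(L\cup\{\neg z_k\})$. The formula's truth value is $f_n(\{\top\})$.

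**Forks.** A *fork* from $v$ to new vertices $v',v''$, all of colour $C$, is a copy of Example 2:

$$v\to g\to v',\qquad g\leftarrow e\to v''\leftarrow e'\to v'.$$

Here $g$ has colour $\bar C$, and $e,e'$ are neutral. The vertices $g,e,e'$ receive no other edges, and $v',v''$ receive no other parents.

By Lemma A.1(a), $v'$ lies in no $\bar C$-bridge. A $C$-bridge containing $g$ must therefore contain $v'$, and hence the whole district $\{g,e,v'',e',v'\}$. This district is a simple $C$-bridge. So if $v\notin R$ has no other child, then $v\in\mathrm{cl}(R)$ exactly when $v',v''\in\mathrm{cl}(R)$.

**Levels.** Let the colours $C_0,\dots,C_n$ alternate. Level $k$ has an input $i_k$ and outputs $o^k_\ell$ for $\ell\in\Lambda$, all of colour $C_k$.

At level 0, a tree of forks leads from $i_0$ to one vertex per clause. That vertex points to $o^0_\ell$ for each literal $\ell$ of its clause.

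At level $k\ge1$, create a vertex $w_\alpha$ of colour $C_k$ for each $\alpha\in\{z_k,\neg z_k\}$. If $\mathsf Q_k=\exists$, both are children of $i_k$. If $\mathsf Q_k=\forall$, they are the ends of a fork from $i_k$. For each $\alpha$ separately, add a neutral vertex $h$, a vertex $a$ of colour $C_{k-1}$, and vertices $b_\ell$ of colour $C_k$, with the edges

$$w_\alpha\to a\to i_{k-1},\qquad a\leftarrow h\to b_\ell,\qquad o^{k-1}_\ell\to b_\ell\to o^k_\ell\quad(\ell\in\Lambda),\qquad o^{k-1}_\alpha\to b_\top .$$

The graph has polynomial size. It is acyclic, since directed paths descend through the inputs and then ascend through the outputs. Its districts are the fork districts, the sets $\{h,a\}\cup\{b_\ell:\ell\in\Lambda\}$, and singletons.

**Claim.** For $\top\in L\subseteq\Lambda$, write $o^k_L=\{o^k_\ell:\ell\in L\}$. Then $i_k\in\mathrm{cl}(o^k_L)$ if and only if $f_k(L)$ holds.

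Put $S=\mathrm{cl}(o^k_L)$. By Lemma A.1(a), the children of level-$k$ outputs lie in no $C_k$-bridge. Hence $o^k_\ell\in S$ exactly when $\ell\in L$. For $k=0$, the claim now follows from the fork property.

For $k\ge1$, the only child of $b_\ell$ is $o^k_\ell$, so $b_\ell\in S$ exactly when $\ell\in L$. Now $w_\alpha\in S$ exactly when $a$ lies in a $C_k$-bridge available in $S$. By monotonicity, it suffices to test the largest candidate, $\{h,a\}\cup\{b_\ell:\ell\in L\}$. Its parents of colour $C_{k-1}$ are $o^{k-1}_{L\cup\{\alpha\}}$. It is therefore a bridge exactly when

$$a\in\mathrm{cl}\big(o^{k-1}_{L\cup\{\alpha\}}\big).$$

The only child of $a$ is $i_{k-1}$, a singleton district. By induction, the condition is equivalent to $f_{k-1}(L\cup\{\alpha\})$. The two edges or the fork at $i_k$ combine these values as $\mathsf Q_k$ requires. This proves the claim.

Take $u=i_n$, $t=o^n_\top$ and the target $u\perp t$. Rule R1 empties $D$, and R2 leaves $B\cap C_n=\mathrm{cl}(\{u,t\})$.

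If $u\in\mathrm{cl}(\{t\})$, every vertex of $B\cap C_n$ other than $t$ has a child in an available $C_n$-bridge. It is adjacent in the final graph to the last vertex of that bridge. Following such edges leads from $u$ to $t$.

If $u\notin\mathrm{cl}(\{t\})$, then $u$ has no child in an available $C_n$-bridge, since otherwise $B\cap C_n\subseteq\mathrm{cl}(\{t\})$. As $u$ has no parents, it is isolated in the final graph.

Thus $u\perp t$ is forced exactly when the formula is false. PSPACE is closed under complement, so hardness follows.

Subdividing each edge between $X$ and $Y$ by a neutral vertex does not change the possible distributions of the original variables. The last assertion of Theorem 2.1 then gives hardness under adjacency-faithfulness. □

## D PROOF OF THEOREM 2.3

Here $G_Z$ is $G$ with $Z$ deleted. We can condition on each value of $Z$, and conversely append $Z$ as independent variables. So assume $Z=\emptyset$.

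In this section all bridges are simple, including those in the definitions of admissibility and $m_R$. The proofs of Lemmas A.1, A.2 and B.1 remain valid. Algorithm 1, with its recursive call replaced by the empty family, gives the polynomial running time.

**Soundness.** Let $p$ be strictly positive and Markov to $G$, with $X\perp Y$. We prove (2) for $p$, after which the last paragraph of Section B.1 applies. By symmetry, take $C=X$.

We use the factors of Tian and Pearl [2002]. For a set $K$ containing all its neutral parents, put

$$q_K=\sum_{K\cap N}\ \prod_{v\in K}p(v\mid \mathrm{pa}(v)),\qquad F_K=\sum_{K\cap Y}q_K,$$

where the sums run over the values of the indicated variables. Say that $K$ *splits* if $q_K$ is the product of a function of $X$ and a function of $Y$.

The function $q_K$ sums to one over $K\setminus N$. So if $K$ splits, each of the two factors sums to a constant over its variables in $K$. Thus $F_K$ is a constant multiple of the $X$-factor, and it depends only on $(K\cup\mathrm{pa}(K))\cap X$.

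The set $V$ splits, with $F_V=p(X)$. Two operations preserve splitting.

1. *Deleting a vertex $v$ with no child in $K$.* This sums $v$ out. It leaves $F_K$ unchanged if $v\notin X$, and replaces it by $\sum_vF_K$ if $v\in X$.
2. *Passing to the districts $J$ of $K$.* The sums over neutral variables separate by district, also on initial segments. Therefore
$$q_K=\prod_Jq_J,\qquad q_J=\prod_{v\in J}\frac{q_{K_{\le v}}}{q_{K_{<v}}}.$$
The denominators are positive, and initial segments split by operation 1. Hence each $J$ splits, and $F_K\propto\prod_JF_J$.

Starting from $V$, apply operation 1 to vertices outside $X$, and operation 2, until nothing changes. We obtain

$$p(R)\propto\prod_HF_H \tag{4}$$

with $R=X$. Here the sets $H$ are disjoint simple $X$-bridges that split, and their $X$-vertices partition $R$.

Suppose that $x$ can be deleted from $R$ under Definition A.1. Then it occurs only in the factor of the bridge containing it. Sum it out by operation 1 and reduce again. This establishes (4) for every admissible $R$.

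Finally, the last vertex $c$ of $R$ occurs only in its own factor $F_H$, which depends only on $\partial H$. Thus $c\perp R_{<c}\mid\partial H\setminus\{c\}$. Weak union and Lemma A.2(c) give (2).

**Completeness.** Use the construction of Section B.2, with no relays. Add to each cell equation an independent error bit, equal to 1 with probability $\varepsilon\in(0,1/2)$. The distribution is Markov to $G$ and strictly positive.

For a linear form $\chi$, the expectation of $(-1)^\chi$ is $(1-2\varepsilon)^j$ if $\chi$ is a sum of $j$ distinct cell equations. It is zero if $\chi$ is not such a sum. As before, a sum involving only coloured bits consists of whole bridge blocks. Without relays, each $r_b=\rho_b$ involves one colour. Hence, for all forms $\chi_X$ on $X$ and $\chi_Y$ on $Y$,

$$\mathbb E(-1)^{\chi_X+\chi_Y}=\mathbb E(-1)^{\chi_X}\;\mathbb E(-1)^{\chi_Y}.$$

So $X\perp Y$ holds exactly. The target fails at $\varepsilon=0$, and by continuity it fails for all small $\varepsilon>0$. □

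## E ALGORITHMS

**Algorithm 1** BRIDGES$(C,R)$, for $R\subseteq C$

**Step 1.** If $R=\emptyset$, return the empty family. Otherwise let $r$ be the last vertex of $R$. Take the districts of $V_{\le r}\setminus(C\setminus R)$ as the candidates.

**Step 2.** For a candidate $H$, set $S=\bar C\cap V_{<r}$. While some vertex of $S$ has no child in $H$ and no child in a member of BRIDGES$(\bar C,S)$, delete that vertex from $S$.

**Step 3.** Delete from $H$ its $\bar C$-vertices outside $S$ and its neutral vertices with no child in $H$. Replace $H$ by the districts of what remains.

**Step 4.** Repeat Steps 2 and 3 over all candidates until none changes. Return the candidates.
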